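# When Is Layer-wise Regularized Fine-tuning Convex?

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to regularize fine-tuning is to keep every layer inside a Frobenius ball around its pre-trained weights. Li and Zhang (2021) let the radii grow geometrically with the layer index and train by projected gradient steps. We ask for which radii this constrained problem can be solved. For deep linear networks with one output, we give an exact answer in terms of the norm $\theta$ of an explicit triangular matrix. If $\theta\le1$, the reachable predictions form a convex set, and every stationary point of every convex loss is a global minimum. If $\theta>1$, both properties can fail. The transition is also computational. For nearly orthogonal layers, projected gradient descent succeeds when the relative radii sum to at most $1-\varepsilon$, while at $1+\varepsilon$ the problem is NP-hard with a single training example. Up to a factor independent of depth, the criterion asks that the radii decay geometrically away from one layer. For smooth nonlinear networks with full-rank features, that layer must be at the top, and we determine the critical ratio.

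## 1 Introduction

A model that is fine-tuned on a small or noisy data set is often kept close to its pre-trained weights. Gouk et al. (2021) enforce this with a distance constraint on each layer. Li and Zhang (2021) observe that upper layers move further than lower ones, and they propose the radii $D_i=D\gamma^{i-1}$ with $\gamma>1$. They support the geometric form by experiments.

The theory for these methods treats the radii as a control on capacity. However, the radii also shape the optimization problem. The generalization theorem of Li and Zhang is stated for the constrained minimizer, whereas projected gradient steps can stop at any stationary point. This leads to our question: *for which radii are the stationary points of regularized fine-tuning global minima, and do geometric radii play a special role?*

In Section 4.1, we answer this question for deep linear networks. Without constraints, these networks have no spurious local minima, so the setting isolates the effect of the regularizer. We find an exact threshold for one output and locate it within a factor of two for many outputs. The threshold also governs robustness to label noise. Below it, the least-squares predictions are a 1-Lipschitz function of the labels. Above it, they can jump.

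In Section 4.2, we show that the problem becomes NP-hard past the threshold. In Section 5, we turn to smooth nonlinear networks. There the largest safe radius of a layer decreases geometrically with its distance from the output.

In summary, we contribute an exact convexity criterion, a matching computational phase transition, and a derivation of geometric radii from the requirement that fine-tuning be solvable. All proofs are in the appendices.

## 2 Related Work

Distance regularization for fine-tuning is studied by Li et al. (2018), Gouk et al. (2021), Li and Zhang (2021), and Ju et al. (2022). The guarantees in this line concern generalization. Howard and Ruder (2018) use geometric learning rates across layers. Moser et al. (2026) derive geometric penalties for continual learning, assuming a block-diagonal Hessian whose blocks already scale geometrically. Another line approximates training near initialization by a linear model (Chizat et al., 2019; Rahimi Afzal et al., 2026). Our statements concern the network itself and have no linearization error.

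Unconstrained deep linear networks without a bottleneck have no spurious local minima (Kawaguchi, 2016; Laurent and von Brecht, 2018). Hardt and Ma (2017) show that points with zero gradient near the identity are global minima. This leaves open the stationary points on the boundary of a constraint. Weight decay toward the origin can create spurious minima (Ziyin et al., 2022), and Chen et al. (2025) classify the critical points of the regularized factorization problem. Trager et al. (2020) relate spurious minima to the geometry of the set of representable functions.

From a mathematical perspective, the closest result is Polyak's (2001) convexity principle: a smooth map with surjective derivative sends sufficiently small Euclidean balls to convex sets. Lemma 6 below adapts his idea to a product of balls. The exact threshold needs a different argument, which is a Lagrangian certificate in the style of the S-procedure (Pólik and Terlaky, 2007). For orthogonal layers of width two, our prediction set is a product of complex disks, studied by Farouki and Pottmann (2002). We claim no novelty for the geometry of that special case.

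## 3 Preliminaries

**Problem setup.** Consider a network with $L\ge2$ layers,
$$f_W(x)=W_L\,\psi_{L-1}\big(W_{L-1}\cdots\psi_1(W_1x)\big).$$
It has input dimension $d$, output dimension $k$, and hidden width $H\ge\max(d,k)$. It is *linear* if every $\psi_i$ is the identity. Let $A_1,\dots,A_L$ be the pre-trained weights, and let the columns of $X\in\mathbb R^{d\times n}$ be the training inputs. Regularized fine-tuning is the problem
$$\min_{W\in\mathcal W}F(W)=\ell\big(f_W(X)\big),\qquad \mathcal W=\{W:\|W_i-A_i\|_F\le D_i\text{ for all }i\},\tag{1}$$
where $\ell:\mathbb R^{k\times n}\to\mathbb R$ is convex and differentiable. The *prediction set* is $\mathcal R=\{f_W(X):W\in\mathcal W\}$.

**Benign and fragile problems.** Define
$$\operatorname{gap}(W)=\max_{W'\in\mathcal W}\langle\nabla F(W),W-W'\rangle .$$
A feasible point is *stationary* if its gap is zero. These are the fixed points of projected gradient descent. We call the problem *benign* if, for every $\ell$, all stationary points are global minima. We call it *$C$-benign* if $F(W)-\min F\le C\operatorname{gap}(W)$ for every $\ell$ and every feasible $W$. This is the gradient domination property used in policy optimization (Agarwal et al., 2021).

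**Lemma 1.**

(a) It suffices to check either property for linear $\ell$.

(b) If the problem is benign, then $\mathcal R$ is convex. For the squared loss with labels $Y$, every stationary point predicts the projection of $Y$ onto $\mathcal R$, which is 1-Lipschitz in $Y$.

(c) Suppose the problem is $C$-benign and $\nabla F$ is $\Lambda$-Lipschitz on $\mathcal W$. Projected gradient descent with step size $1/\Lambda$ reduces the excess loss from $\eta_0$ to $\eta$ within $\lceil 32C^2\Lambda\eta_0\sum_iD_i^2/\eta^2\rceil$ steps.

At the other extreme, we call the problem *fragile* if all of the following hold:

- The set $\mathcal R$ is not convex.
- For some labels, the squared loss has a local minimum that is not global.
- Arbitrarily small label changes can move the optimal least-squares predictions by a fixed positive amount.

## 4 Main Results

In this section the network is linear. A *schedule* is a list of numbers $0<D_i<b_i\le B_i$. A pre-trained network *matches* the schedule if all singular values of $A_i$ lie in $[b_i,B_i]$. Write $\delta_i=D_i/b_i$ for the relative radius and $\kappa_i=B_i/b_i$ for the bound on the condition number.

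### 4.1 Fine-tuning and convexity

Define a strictly upper triangular $L\times L$ matrix $T$ and its spectral norm by
$$T_{st}=\sqrt{\frac{\delta_s}{1-\delta_s}\cdot\frac{\delta_t}{1-\delta_t}}\ \prod_{s<j<t}\frac{\kappa_j}{1-\delta_j}\quad(s<t),\qquad\theta=\|T\|_2 .\tag{2}$$
The entry $T_{st}$ measures how strongly an update of layer $s$ can interact with an update of layer $t$.

**Theorem 2 (Convexity threshold).** Fix a schedule.

(a) If $\theta\le1$ and $k=1$, problem (1) is benign for every matching network and every $X$. If $\theta<1$, it is $\frac{1+\theta}{1-\theta}$-benign.

(b) If $\theta\le1$ and $k$ is arbitrary, the problem with radii $D_i/2$ is benign for every matching network and every $X$. If $\theta<1$, it is $\frac1{1-\theta}$-benign.

(c) If $\theta>1$, problem (1) is fragile for some matching network and some $X$, with $k=1$ and $d=H=n=2$.

*Relation to prior works.* Polyak's principle gives a sufficient radius for one ball. Parts (a) and (c) identify the exact region of all $L$ radii, at every depth and with no dependence on the width. Part (c) also shows that the theorem of Laurent and von Brecht (2018) fails under distance constraints, even though every feasible layer has full rank.

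**The shape of the radii.** We next describe which schedules satisfy $\theta\le1$.

**Corollary 3.** Suppose $\kappa_i=\kappa$ for all $i$, and let
$$\Gamma=\min_{1\le p\le L}\ \sum_{i=1}^L\delta_i\,\kappa^{2|i-p|}.$$

(a) If $\kappa=1$, then $\theta\le1$ if and only if $\sum_i\delta_i\le1$.

(b) If $\Gamma\le1$, then $\theta\le\Gamma$. Conversely, if $\theta\le1$, then $\Gamma\le1+2\kappa^2$.

(c) Let $\delta_i=\delta\gamma^{i-L}$ with $\gamma\ge1$. Some top radius $\delta>0$ gives $\theta\le1$ at all depths if and only if $\gamma>\kappa^2$. In that case $\delta=1-\kappa^2/\gamma$ works.

Thus every schedule below the threshold lies under a profile that decays by the factor $\kappa^2$ per layer away from a pivot $p$. The schedule of Li and Zhang places the pivot at the top.

A constant relative radius $\delta$ has $\theta\ge T_{1L}\ge\delta\kappa^{L-2}$, so it must be exponentially small in every layer. For example, take $\kappa=1.5$ and $L=20$. A constant relative radius must be below $7\cdot10^{-4}$, while $\gamma=4.5$ allows a top radius of $1/2$.

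### 4.2 Fine-tuning and computational hardness

Spurious minima obstruct local search. The next theorem shows that, unless P = NP, other algorithms also fail past the threshold. By *NP-hard*, we mean that it is NP-hard to approximate the optimal value within an additive error that is inverse polynomial in the size of the instance.

**Theorem 4 (Computational threshold).**

(a) Fix a rational $\varepsilon\in(0,1)$. Consider $k=1$, the mean squared loss, inputs and labels of norm at most one, and schedules with $b_i\le1\le B_i$ and $\prod_i\kappa_i\le1+\varepsilon$.

- On instances with $\sum_i\delta_i\le1-\varepsilon$, projected gradient descent reaches excess loss $\eta$ in $O(L\varepsilon^{-4}\eta^{-2})$ steps.
- On instances with $\sum_i\delta_i\le1+\varepsilon$, problem (1) is NP-hard, even when $n=1$.

(b) Fix any rational schedule with $L\ge3$ and $\theta>1$. There is a rational $\tau\in(0,1]$ such that problem (1) with radii $\tau D_i$ is NP-hard for matching networks. Here $k=d=H$ is part of the input, the loss is least squares, and each example has a label for one output.

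Part (a) shows that the constant in Theorem 2 is also the computational threshold. Part (b) holds at fixed depth. Together with Theorem 2(b), it locates the onset of hardness within a factor of two along every ray of radii.

*Relation to prior works.* Least squares with missing labels is NP-hard under a rank constraint (Gillis and Glineur, 2011). Our networks have no bottleneck, and their unconstrained problem is ordinary least squares. Worst-case analysis under structured perturbations is also NP-hard in robust control (Braatz et al., 1994). Theorem 4 concerns a plain product of matrices and identifies the radius at which hardness begins.

## 5 Extension to Nonlinear Networks

The criterion (2) is unchanged when the order of the layers is reversed. Linear networks therefore cannot explain why the radii should increase toward the output. Curvature in the activations removes this symmetry.

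We allow each neuron its own twice differentiable activation, which covers frozen biases. We make three assumptions.

- Every activation satisfies $\alpha\le\psi'\le1$ and $|\psi''|\le\beta$, where $0<\alpha<1$ and $\beta>0$.
- The singular values of every $A_i$ lie in $[b,B]$, where $0<\alpha b\le1\le B$.
- The input matrix $X$ and the pre-trained feature matrix of every hidden layer have full column rank, with singular values in $[\sigma_-,\sigma_+]$.

The first assumption, and its use to bound gradients from below, follow Nguyen and Mondelli (2020). The last requires $n\le d$, so it describes a small target data set. Define
$$\gamma_*=\frac{B^2}{\alpha b}>1.$$

**Theorem 5 (Critical ratio).**

(a) Problem (1) is $2$-benign for all radii $D_i\ge0$ such that
$$\sum_{i=1}^LD_i\,\gamma_*^{L-i}\le\min\left\{\frac b2,\ \frac{\sigma_-(1-1/\gamma_*)}{64\,\sigma_+(1+4\beta\sigma_+)}\right\}.$$

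(b) Suppose that some $i\le L-2$ satisfies
$$D_i\,\gamma_*^{L-i}>\frac{\sqrt2\,B^2\gamma_*}{\beta b^2\sigma_-}.$$
Then there are a network and an input satisfying the assumptions for which tuning layer $i$ alone, with radius $D_i$, is fragile.

Both right-hand sides are independent of depth and width. The largest safe radius for a layer $i\le L-2$ is therefore $\Theta(\gamma_*^{\,i-L})$. A geometric schedule with $\gamma>\gamma_*$ and a small enough fixed top radius is benign at every depth, whichever layers are frozen. No geometric schedule with $\gamma<\gamma_*$ has this property.

## 6 Conclusion

The radii of layer-wise regularization determine whether fine-tuning behaves like a convex problem. For linear networks with one output, we found the exact threshold and showed that NP-hardness begins there. Geometric radii follow from the threshold, and nonlinear activations determine their direction.

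Our converses are worst-case statements over pre-trained networks with given spectral bounds, so a particular network may tolerate larger radii. We have not determined the exact constant for many outputs. Theorem 5 is sharp only in its ratio, and it does not cover ReLU activations.

## References

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- R. Braatz, P. Young, J. Doyle, M. Morari. Computational complexity of μ calculation. *IEEE Trans. Automatic Control*, 1994.
- P. Chen, R. Jiang, P. Wang. A complete loss landscape analysis of regularized deep matrix factorization. arXiv:2506.20344, 2025.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- R. Farouki, H. Pottmann. Exact Minkowski products of N complex disks. *Reliable Computing*, 2002.
- N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.
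- H. Gouk, T. Hospedales, M. Pontil. Distance-based regularisation of deep networks for fine-tuning. *ICLR*, 2021.
- M. Hardt, T. Ma. Identity matters in deep learning. *ICLR*, 2017.
- J. Howard, S. Ruder. Universal language model fine-tuning for text classification. *ACL*, 2018.
- H. Ju, D. Li, H. R. Zhang. Robust fine-tuning of deep neural networks with Hessian-based generalization guarantees. *ICML*, 2022.
- K. Kawaguchi. Deep learning without poor local minima. *NeurIPS*, 2016.
- T. Laurent, J. von Brecht. Deep linear networks with arbitrary loss: all local minima are global. *ICML*, 2018.
- D. Li, H. R. Zhang. Improved regularization and robustness for fine-tuning in neural networks. *NeurIPS*, 2021.
- X. Li, Y. Grandvalet, F. Davoine. Explicit inductive bias for transfer learning with convolutional networks. *ICML*, 2018.
- B. Moser et al. Layers matter: why continual learning regularization should be layer-adaptive. arXiv:2608.15901, 2026.
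- Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. *NeurIPS*, 2020.
- I. Pólik, T. Terlaky. A survey of the S-lemma. *SIAM Review*, 2007.
- B. Polyak. Convexity of nonlinear image of a small ball with applications to optimization. *Set-Valued Analysis*, 2001.
- Z. Rahimi Afzal, T. Esmaeilbeig, M. Soltanalian, M. Ohannessian. Linearization explains fine-tuning in large language models. arXiv:2602.08239, 2026.
- T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
- M. Trager, K. Kohn, J. Bruna. Pure and spurious critical points: a geometric study of linear networks. *ICLR*, 2020.
- L. Ziyin, B. Li, X. Meng. Exact solutions of a deep linear network. *NeurIPS*, 2022.

## A Basic Lemmas

**Background.** An unmarked norm is Euclidean or Frobenius. We write $\hat u=u/\|u\|$, $\Delta_i=W_i-A_i$, and $W_{t:s}=W_t\cdots W_s$, with empty products equal to the identity. Frozen layers are omitted from sums involving $\lambda_i$ below.

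At a feasible $W$, write $-\nabla_iF(W)=\lambda_i\Delta_i^*$ with $\|\Delta_i^*\|=D_i$ and $\lambda_i=\|\nabla_iF(W)\|/D_i$. Every $\Delta$ with $\|\Delta\|\le D_i$ satisfies
$$\langle\nabla_iF(W),\Delta-\Delta_i^*\rangle=\lambda_i\langle\Delta_i^*,\Delta_i^*-\Delta\rangle\ge\frac{\lambda_i}2\|\Delta-\Delta_i^*\|^2.\tag{3}$$
Let $a_i$ be the left-hand side at $\Delta=\Delta_i$. Then $\operatorname{gap}(W)=\sum_ia_i$.

**Proof of Lemma 1.** (a) Let $G=\nabla\ell(f_W(X))$. By convexity, $F(W)-F(W')\le\langle G,f_W(X)-f_{W'}(X)\rangle$. The linear loss $\langle G,\cdot\rangle$ has the same gap at $W$ as $\ell$.

(b) Let $Y\in\operatorname{conv}\mathcal R$, and let $P=f_W(X)$ be a nearest point of $\mathcal R$ to $Y$. Then $W$ is stationary for the linear loss $\langle P-Y,\cdot\rangle$. Hence $P$ minimizes this loss over $\mathcal R$, and so over $\operatorname{conv}\mathcal R$. Comparing with $Y$ gives $\|P-Y\|^2\le0$. The remaining claims are properties of projection onto a compact convex set.

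(c) Consider a step from $W$ to $W^+$. The projection inequality gives $\langle\nabla F(W),W^+-W'\rangle\le\Lambda\langle W-W^+,W^+-W'\rangle$ for all feasible $W'$. Together with smoothness, this implies
$$F(W)-F(W^+)\ge\tfrac\Lambda2\|W^+-W\|^2,\qquad\operatorname{gap}(W^+)\le2\Lambda\operatorname{diam}(\mathcal W)\|W^+-W\|.$$
Since $\operatorname{diam}(\mathcal W)^2=4\sum_iD_i^2$, the excess losses decrease and satisfy $\eta_{t+1}^2\le32C^2\Lambda(\eta_t-\eta_{t+1})\sum_iD_i^2$. Summing over $t$ proves the claim. ∎

**Lemma 6.** Let $0\le\vartheta\le1$. Suppose that, for all linear $\ell$ and all feasible $W$ and $W+E$,
$$F(W+E)\ge F(W)+\langle\nabla F(W),E\rangle-\frac\vartheta2\sum_i\lambda_i\|E_i\|^2 .$$
Then the problem is benign, and it is $\frac1{1-\vartheta}$-benign if $\vartheta<1$.

**Proof.** Let $a=\operatorname{gap}(W)$, and let $a'$ be the sum of the left-hand sides of (3) at $\Delta=\Delta_i+E_i$. Then $\langle\nabla F(W),E\rangle=a'-a$. By (3) and the triangle inequality, $\sum_i\lambda_i\|E_i\|^2\le2(\sqrt a+\sqrt{a'})^2$. Therefore
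$$F(W)-F(W+E)\le a-a'+\vartheta(\sqrt a+\sqrt{a'})^2 .$$
This is nonpositive if $a=0$. If $\vartheta<1$, its maximum over $a'$ is $a/(1-\vartheta)$. ∎

**Lemma 7.** Suppose $\mathcal R\subset\mathbb R^2$ is symmetric about the horizontal axis, and none of its leftmost points lies on that axis. Then the problem is fragile.

**Proof.** The midpoint of a leftmost point and its mirror image is not in $\mathcal R$, so $\mathcal R$ is not convex.

By compactness, the points of $\mathcal R$ on the axis lie a positive distance to the right of the leftmost points. Fix a large $r$. Then each closed half of $\mathcal R$ is strictly closer to $(-r,0)$ than the part on the axis is. This remains true for the label $Y_\epsilon=(-r,\epsilon)$ when $\epsilon>0$ is small.

A nearest point of the lower half to $Y_\epsilon$ is therefore off the axis, so any preimage of it is a local minimum of the squared loss. Its mirror image is strictly closer to $Y_\epsilon$, so this minimum is not global.

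As $\epsilon\downarrow0$, the optimal predictions for $Y_\epsilon$ lie in the upper half and approach the set of nearest points to $(-r,0)$. That set has positive distance from the axis. The optimal predictions for $Y_{-\epsilon}$ are their mirror images, which gives the jump. ∎

## B Proof of Theorem 2

Dividing layer $i$ by $b_i$ rescales the predictions and preserves the gap. We may thus assume $b_i=1$, $B_i=\kappa_i$, and $D_i=\delta_i$. Since $H\ge\max(d,k)$, every feasible point satisfies
$$\|W_iu\|\ge(1-\delta_i)\|u\|\quad(i<L),\qquad\|W_i^\top v\|\ge(1-\delta_i)\|v\|\quad(i>1).\tag{4}$$

**Proof of part (a).** By Lemma 1(a), we may take $F(W)=-W_{L:1}g$ with $g\ne0$. Define
$$u_0=g,\quad u_i=W_iu_{i-1},\qquad v_L=1,\quad v_{i-1}=W_i^\top v_i .$$
Then $\Delta_i^*=\delta_i\hat v_i\hat u_{i-1}^\top$ and $\lambda_i=\|u_{i-1}\|\|v_i\|/\delta_i>0$.

Let $W'$ be another feasible point, with updates $\Delta_i'$ and backward vectors $v_i'=v_i+h_i$. Telescoping gives
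$$F(W)-F(W')=\sum_{i=1}^L\langle(\Delta_i'-\Delta_i)u_{i-1},v_i'\rangle.\tag{5}$$
Put $R_i=\Delta_i-\Delta_i^*$ and $\zeta_i=\Delta_i'^\top v_i'-\delta_i\|v_i\|\hat u_{i-1}$. The $i$-th term of (5) equals
$$\|u_{i-1}\|\big(\langle\hat u_{i-1},\zeta_i\rangle-\delta_i\langle\hat v_i,h_i\rangle\big)+a_i-\langle R_iu_{i-1},h_i\rangle.\tag{6}$$
Define
$$w_i=\sqrt{\frac{\|u_{i-1}\|}{\delta_i\|v_i\|}},\qquad p_i=w_i\|\zeta_i\|,\qquad y_i=w_i\delta_i\|h_i\|,\qquad r_i=\sqrt{2a_i}.$$

First, we bound (6). Feasibility gives $\|\Delta_i'^\top v_i'\|^2\le\delta_i^2\|v_i+h_i\|^2$. Expanding both sides yields
$$2\delta_i\|v_i\|\big(\langle\hat u_{i-1},\zeta_i\rangle-\delta_i\langle\hat v_i,h_i\rangle\big)\le\delta_i^2\|h_i\|^2-\|\zeta_i\|^2 .$$
So the first term of (6) is at most $(y_i^2-p_i^2)/2$. By (3), $\|R_i\|\le r_i/\sqrt{\lambda_i}$. Since $\sqrt{\lambda_i}=w_i\|v_i\|=\|u_{i-1}\|/(w_i\delta_i)$, we get
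$$|\langle R_iu_{i-1},h_i\rangle|\le r_iy_i,\qquad w_i\|R_i^\top v_i\|\le r_i .$$
Summing over $i$,
$$F(W)-F(W')\le\tfrac12\big(\|y+r\|^2-\|p\|^2\big).\tag{7}$$

Next, we bound $y$. We have $h_L=0$ and $h_{i-1}=A_i^\top h_i+\zeta_i-R_i^\top v_i$. Hence $\|h_{i-1}\|\le\kappa_i\|h_i\|+(p_i+r_i)/w_i$, and
$$y_s\le\sum_{t>s}\frac{\delta_sw_s}{w_t}\Big(\prod_{s<j<t}\kappa_j\Big)(p_t+r_t).$$
By (4),
$$\Big(\frac{\delta_sw_s}{w_t}\Big)^2=\delta_s\delta_t\frac{\|u_{s-1}\|}{\|u_{t-1}\|}\frac{\|v_t\|}{\|v_s\|}\le\frac{\delta_s\delta_t}{\prod_{s\le j<t}(1-\delta_j)\prod_{s<j\le t}(1-\delta_j)} .$$
Thus $y\le T(p+r)$ entrywise, and (7) gives
$$F(W)-F(W')\le\tfrac12\Big[\big(\theta\|p\|+(1+\theta)\|r\|\big)^2-\|p\|^2\Big].$$

At a stationary point $r=0$, so the right-hand side is nonpositive when $\theta\le1$. When $\theta<1$, its maximum over $\|p\|$ is
$$\frac{(1+\theta)^2\|r\|^2}{2(1-\theta^2)}=\frac{1+\theta}{1-\theta}\operatorname{gap}(W).\qquad∎$$

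**Proof of part (b).** Take $F(W)=\langle G,W_{L:1}\rangle$ and radii $\delta_i/2$. Let $W$ and $W'=W+E$ be feasible. Group the terms of $W'_{L:1}$ by the lowest and highest layer that contributes a factor of $E$. This gives
$$F(W')-F(W)-\langle\nabla F(W),E\rangle=\sum_{s<t}\langle N_{st},E_tW'_{t-1:s+1}E_s\rangle,\qquad N_{st}=W_{L:t+1}^\top GW_{s-1:1}^\top .$$
We have $\nabla_sF=W_{t:s+1}^\top N_{st}$ and $\nabla_tF=N_{st}W_{t-1:s}^\top$. Applying (4) with the halved radii to both identities,
$$\|N_{st}\|^2\le\lambda_s\lambda_t\,\frac{\delta_s/2}{1-\delta_s/2}\cdot\frac{\delta_t/2}{1-\delta_t/2}\prod_{s<j<t}(1-\delta_j/2)^{-2}.$$
Moreover, $\|W_j'\|_2\le\kappa_j(1+\delta_j/2)$ and $\frac{1+\delta_j/2}{1-\delta_j/2}\le\frac1{1-\delta_j}$.

Put $z_i=\sqrt{\lambda_i}\|E_i\|$. The $(s,t)$ term has absolute value at most $\frac12T_{st}z_sz_t$. The sum is therefore at least $-\frac\theta2\|z\|^2$, and Lemma 6 applies with $\vartheta=\theta$. ∎

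**The diagonal network.** Part (c) and Theorem 4(b) use the same example. Index coordinates by $0,\dots,N$ with $N\ge1$, and let $A_i=\operatorname{diag}(1,\kappa_iI_N)$ for all $i$. Put $M=W_{L:1}$ and $m=\min_{\mathcal W}M_{00}$. Define $u_i$ and $v_i$ by the recursions above, starting from $u_0=v_L=e_0$. Constants in $O(\cdot)$ depend only on the schedule.

**Lemma 8.** Suppose $M_{00}\le m+\epsilon$ with $0\le\epsilon\le1$. Let $\Pi$ be the orthogonal projection onto $\{e_0,v_0\}^\perp$. Then
$$\Delta_i=-\delta_i\hat v_i\hat u_{i-1}^\top+O(\sqrt\epsilon),\qquad\|\Pi\Delta_i\|+\|\Delta_i\Pi\|=O(\sqrt\epsilon).$$
In particular, $m$ does not depend on $N$. If $\theta>1$, no minimizer has $v_0\in\mathbb Re_0$.

**Proof.** The norms of $u_i$ and $v_i$ are bounded above and below by positive constants. The function $F=M_{00}$ is linear in each layer, so replacing $\Delta_i$ by $\Delta_i^*$ lowers it by exactly $a_i$. Hence $a_i\le\epsilon$, and (3) gives the first estimate.

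Since $\Pi A_i=\kappa_i\Pi$, it follows that
$$\Pi v_{i-1}=\kappa_i\Pi v_i-\delta_i\|v_i\|\Pi\hat u_{i-1}+O(\sqrt\epsilon),\qquad\Pi u_i=\kappa_i\Pi u_{i-1}-\delta_i\|u_{i-1}\|\Pi\hat v_i+O(\sqrt\epsilon).$$
Start from $\Pi u_0=\Pi v_0=0$. Inductively, the first identity gives $\Pi v_i=O(\sqrt\epsilon)$, and the second then gives $\Pi u_i=O(\sqrt\epsilon)$. This proves the second estimate. For $\epsilon=0$, it says that all updates are supported on one plane containing $e_0$, so $m$ is the same as for $N=1$.

If a minimizer has $v_0\in\mathbb Re_0$, then all its updates are supported on the entry $(0,0)$. In that case $m\ge P:=\prod_i(1-\delta_i)$. It remains to show that $m<P$ when $\theta>1$.

Choose unit vectors $\xi,\xi'$ with $\xi^\top T\xi'=\theta$, and put $(x_i,y_i)=\sqrt{\delta_i(1-\delta_i)}\,(\xi_i,\xi_i')$. For $N=1$ and small $h$, the updates
$$\Delta_i=\begin{pmatrix}-\sqrt{\delta_i^2-h^2(x_i^2+y_i^2)}&hy_i\\-hx_i&0\end{pmatrix}$$
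are feasible. Expand $M_{00}$ as a sum over paths of coordinates. The path that stays at coordinate $0$ contributes $P(1+h^2)+O(h^4)$. The path that leaves at layer $s$ and returns at layer $t$ contributes $-h^2P\xi_sT_{st}\xi_t'+O(h^4)$. All other paths contribute $O(h^4)$. Thus
$$M_{00}=P\big(1+(1-\theta)h^2\big)+O(h^4)<P$$
for small $h\neq0$. ∎

**Proof of part (c).** Take $N=1$ and $X=I_2$, and keep only row $0$ of the last layer. Then $\mathcal R$ is the set of all vectors $v_0=M^\top e_0$. Conjugating every layer by $\operatorname{diag}(1,-1)$ shows that $\mathcal R$ is symmetric. By Lemma 8, its leftmost points are off the axis. Lemma 7 completes the proof. ∎

## C Proof of Corollary 3

The entries of $T$ are nonnegative, and $T(\tau\delta)\le\tau T(\delta)$ entrywise for $0<\tau\le1$. Hence
$$\theta(\tau\delta)\le\tau\,\theta(\delta).\tag{8}$$

(a) First suppose $\sum_i\delta_i=1$. Let $S_i=\sum_{j\le i}\delta_j$ and $\rho_i=\delta_i/(1-\delta_i)$. Define $\xi_i=\sqrt{\rho_i}(1-S_i)$ and $\xi_i'=\sqrt{\rho_i}S_{i-1}$. Unrolling the identity
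$$S_i=\frac{S_{i-1}}{1-\delta_i}+\rho_i(1-S_i)$$
gives $T^\top\xi=\xi'$. Reversing the order of the layers gives $T\xi'=\xi$.

The last row of $T$ is zero, and $\xi_1,\dots,\xi_{L-1}$ are positive. So the leading block of the nonnegative matrix $TT^\top$ has a positive eigenvector with eigenvalue $1$. By the Perron–Frobenius theorem, $\theta=1$.

For general radii, (8) now gives $\theta\le\sum_i\delta_i$ when the sum is at most $1$, and $\theta\ge\sum_i\delta_i$ otherwise.

(b) Suppose $\Gamma\le1$ is attained at $p$, and put $\delta_i'=\delta_i\kappa^{2|i-p|}$. Then $\delta_i\le\delta_i'$ and $\sqrt{\delta_s\delta_t}\,\kappa^{t-s-1}\le\sqrt{\delta_s'\delta_t'}$. So $T$ is entrywise at most the matrix (2) for radii $\delta'$ and $\kappa=1$. The proof of (a) gives $\theta\le\Gamma$.

For the converse, define
$$U_p=\sum_{s\le p}\delta_s\kappa^{2(p-s)},\qquad V_p=\sum_{t>p}\delta_t\kappa^{2(t-p-1)}.$$
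The block $s\le p<t$ of $T$ dominates a nonnegative rank-one matrix of norm $\sqrt{U_pV_p}$, so $U_pV_p\le\theta^2$. Suppose $\theta\le1$. Let $p$ be the first index with $U_p>1$, or $p=L$ if there is none. Then $U_{p-1}\le1$ and $V_p\le1$, so
$$\Gamma\le\kappa^2U_{p-1}+\delta_p+\kappa^2V_p\le1+2\kappa^2 .$$

(c) If $\gamma>\kappa^2$, the choice $p=L$ gives $\Gamma\le\delta/(1-\kappa^2/\gamma)$. Otherwise $\theta^2\ge U_{L-1}V_{L-1}\ge\delta^2(L-1)/\gamma$, which is unbounded in $L$. ∎

## D Proof of Theorem 4

**Background.** An instance of *2-in-4 SAT* is a family of four-element sets $S\subset\{1,\dots,N\}$. It is satisfiable if some $z\in\{\pm1\}^N$ has $\sum_{j\in S}z_j=0$ for every $S$. Deciding this is NP-complete by Schaefer's (1978) dichotomy theorem.

We use the following rounding fact. If four numbers have absolute values in $[0.9,1.1]$ and their sum has absolute value at most $1$, then exactly two of them are positive.

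### D.1 Proof of part (a)

Suppose $\sum_i\delta_i\le1-\varepsilon$. Comparing $T$ with the case $\kappa=1$ gives $\theta\le(\prod_i\kappa_i)\sum_i\delta_i\le1-\varepsilon^2$. The problem is therefore $2\varepsilon^{-2}$-benign. All products of distinct feasible layers have spectral norm $O(1)$. Hence $\Lambda=O(L)$, $\eta_0=O(1)$, and $\sum_iD_i^2\le1$. Lemma 1(c) gives the iteration bound.

We prove hardness in four steps. Constants may depend on $\varepsilon$.

*Step 1: encoding by projections.* Add unused variables so that $N\ge8$ is even. We list rational orthogonal projections $\Pi_1,\dots,\Pi_J$ on $\mathbb R^N$.

- For each pair $i\ne i'$, choose a set $I$ of $N/2-1$ other coordinates. Include the coordinate projections onto $I\cup\{i\}$ and $I\cup\{i'\}$.
- For each set $S$, include the projection onto the span of its indicator vector $\mathbf 1_S$ and $N/2$ coordinate vectors outside $S$.

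For a unit vector $q$, let $t_j=\|\Pi_jq\|^2$. A satisfying assignment gives $q=z/\sqrt N$ with all $t_j=1/2$.

Conversely, suppose all $|t_j-1/2|\le\omega:=1/(100N^2)$. The first family gives $|q_i^2-1/N|\le2\omega$. The second then gives $\frac14(\sum_{i\in S}q_i)^2\le(N+1)\omega$. By the rounding fact applied to $\sqrt Nq$, the signs of $q$ satisfy the instance.

*Step 2: the network.* Use coordinates $0,\dots,N$ and set
$$\delta=\frac12+\frac\varepsilon4,\qquad\sigma=1+\frac\varepsilon{8J},\qquad P_j=\operatorname{diag}\big(1,\ \sigma\Pi_j+\sigma^{-1}(I-\Pi_j)\big).$$
From bottom to top, the pre-trained layers are
$$I,\ P_1,\ P_1^{-1},\ \dots,\ P_J,\ P_J^{-1},\ e_0^\top .$$
The first and last layers have radius $\delta$. The others have a radius $\tau\le\varepsilon/(8J)$, chosen below. Then $\prod_i\kappa_i=\sigma^{4J}\le1+\varepsilon$ and $\sum_i\delta_i=2\delta+2J\sigma\tau\le1+\varepsilon$. The only input is $e_0$.

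The vectors $u=W_1e_0$ and $v=W_L^\top$ range independently over the ball of radius $\delta$ around $e_0$. Expand the output in the updates of the middle layers. Terms of degree at least two total $O(J^2\tau^2)$, and each linear term can be minimized separately. For fixed $u,v$, the minimum output is therefore
$$\langle u,v\rangle-\tau\Phi(u,v)+O(J^2\tau^2),\qquad\Phi(u,v)=\sum_{j=1}^J\big(\|u\|\|P_j^{-1}v\|+\|P_ju\|\|v\|\big).\tag{9}$$

*Step 3: the leading term.* Put $m_0=1/2-\delta^2$. Direct expansion gives
$$2(\langle u,v\rangle-m_0)=\|u+v-e_0\|^2+\big(\delta^2-\|u-e_0\|^2\big)+\big(\delta^2-\|v-e_0\|^2\big).$$
All three terms are nonnegative. They vanish together exactly at the pairs
$$u=\tfrac12e_0+\rho q,\qquad v=\tfrac12e_0-\rho q,\qquad\rho=\sqrt{\delta^2-1/4}>0,\tag{10}$$
where $q\perp e_0$ is a unit vector.

Suppose $\langle u,v\rangle=m_0+h^2$ with $h\ge0$. The same identity gives $v=e_0-u+O(h)$, and it shows that $\|u\|^2$ and $\|u-e_0\|^2$ both equal $\delta^2+O(h)$. Hence $\langle u,e_0\rangle=1/2+O(h)$, and $(u,v)$ is within $O(h)$ of a pair (10).

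Let $\Phi^*$ be the maximum of $\Phi$ over the pairs (10). The function $\Phi$ is $O(J)$-Lipschitz on the two balls, and $h^2-O(J\tau h)\ge-O(J^2\tau^2)$. By (9),
$$\min_{W\in\mathcal W}f_W(e_0)=m_0-\tau\Phi^*+O(J^2\tau^2).\tag{11}$$

*Step 4: the gap.* At a pair (10),
$$\Phi=\delta\sum_j\big(\varphi(t_j)+\varphi(1-t_j)\big),\qquad\varphi(t)=\sqrt{\tfrac14+\rho^2\big(\sigma^2t+\sigma^{-2}(1-t)\big)} .$$
On $[0,1]$, we have $\varphi''\le-c/J^2$ for a constant $c>0$. By Step 1, $\Phi^*=2J\delta\varphi(1/2)$ for satisfiable instances. For unsatisfiable instances, $\Phi^*$ is smaller by $\Omega(J^{-2}N^{-4})$.

Take $\tau=c'J^{-4}N^{-4}$ with a small rational constant $c'$. In (11), the two cases are then separated by $\Omega(J^{-6}N^{-8})$. Since $m_0\ge-1/16$, a small $c'$ also ensures that all outputs exceed $-1/2$. With the label $-1$, the squared loss is increasing with slope at least $1$ on this range. It therefore has a gap of the same order. ∎

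### D.2 Proof of part (b)

Normalize $b_i=1$ and use the diagonal network of Appendix B.

*Step 1: choosing the radii.* By continuity and (8), there is a unique $\tau^*<1$ with $\theta(\tau^*\delta)=1$. At these radii, the point $\Delta_i=-\tau^*\delta_ie_0e_0^\top$ is stationary for $M_{00}$. Theorem 2(a), applied to output $0$, gives $m=\prod_i(1-\tau^*\delta_i)>0$.

The value $m$ is continuous in the radii. A rational $\tau$ slightly above $\tau^*$ thus gives both $\theta>1$ and $m>0$. From now on, write $\delta_i$ for $\tau\delta_i$, and let $K=\prod_i\kappa_i$.

*Step 2: for $N=1$, some minimizer has $M_{11}>K$.* Superscripts denote coordinates. A sequence starting at $u_0=e_0$ comes from a feasible point exactly when $\|u_i-A_iu_{i-1}\|\le\delta_i\|u_{i-1}\|$ for all $i$. Replacing every $u_i^1$ by $-|u_i^1|$ preserves these inequalities and the value $M_{00}=u_L^0$. So we can choose a minimizer with all $u_i^1\le0$.

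Resetting the layers above $i$ to their pre-trained values shows that $u_i^0\ge m>0$. Resetting the other layers shows that $v_i^0>0$. By Lemma 8 with $\epsilon=0$,
$$u_i=A_iu_{i-1}-\delta_i\|u_{i-1}\|\hat v_i,\qquad v_{i-1}=A_iv_i-\delta_i\|v_i\|\hat u_{i-1}.$$
The second recursion gives $v_i^1\ge0$ for all $i$. Lemma 8 gives $v_0^1=\kappa_1v_1^1\ne0$, so $u_1^1<0$. It follows that
$$0<u_i^0<u_{i-1}^0,\quad u_i^1\le u_{i-1}^1,\quad u_i^1<0\quad(i\ge1),\qquad v_i^1>0\quad(i<L).\tag{12}$$

Let $z_i=W_{i:1}e_1$ and $u^\perp=(-u^1,u^0)$. Write $z_i=x_iu_i+y_iu_i^\perp$. Then $x_0=0$, and $y_i>0$ because every feasible layer has positive determinant. Since $\Delta_iu_{i-1}^\perp=0$, we have $z_i=x_{i-1}u_i+y_{i-1}A_iu_{i-1}^\perp$. Taking the inner product with $u_i$ and using (12),
$$(x_i-x_{i-1})\|u_i\|^2=y_{i-1}\big(u_i^0|u_{i-1}^1|-\kappa_i|u_i^1|u_{i-1}^0\big)<0.$$
Thus $x_i<0$ for $i\ge1$, and
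$$z_i^1=\kappa_iz_{i-1}^1-\delta_i\hat v_i^1\,x_{i-1}\|u_{i-1}\|\ge\kappa_iz_{i-1}^1 .$$
The inequality is strict at $i=2$, because $L\ge3$. Hence $\nu:=M_{11}-K=z_L^1-K>0$.

The minimizers with $M_{11}>K$ form a nonempty semialgebraic set defined over $\mathbb Q$, so one of them has algebraic coordinates. Fix it. The constants $m$ and $\nu$ can then be approximated in polynomial time.

*Step 3: the reduction.* Given a 2-in-4 SAT instance with $N$ variables, consider the equations
$$M_{00}=m,\qquad M_{jj}=K+\nu/N\quad(1\le j\le N),\qquad\sum_{j\in S}M_{\min S,\,j}=K\quad\text{for every }S.$$
Each equation is a training example with input $e_j$ or $\mathbf 1_S$ and one labeled output. The loss is the sum of squared residuals.

Suppose $z$ satisfies the instance. Place the minimizer of Step 2 in the plane spanned by $e_0$ and $q=z/\sqrt N$. The lower right block of $M$ becomes $KI+\nu qq^\top$, and every residual is zero.

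Conversely, suppose all residuals have absolute value at most $\epsilon=c/N^2$. By Lemma 8, replacing each $\Delta_i$ by $(I-\Pi)\Delta_i(I-\Pi)$ changes $M$ by $O(\sqrt\epsilon)$. The lower right block of $M$ is therefore $KI+\nu'qq^\top+O(\sqrt\epsilon)$ for some real $\nu'$ and some unit vector $q$.

For a small constant $c$, the diagonal equations place every $N\nu'q_j^2/\nu$ in $[0.9,1.1]$. The same then holds for every $|N\nu'q_iq_j/\nu|$. The remaining equations give $|\sum_{j\in S}N\nu'q_iq_j/\nu|\le1$ for $i=\min S$. By the rounding fact, the signs of $q$ satisfy the instance.

The optimal loss is thus either $0$ or at least $\epsilon^2$. Rounding the label vector to rationals within distance $\epsilon/4$ leaves a gap of $\epsilon^2/2$. ∎

## E Proof of Theorem 5

**Proof of part (a).** Put $\mu=\alpha b$ and $\Sigma=\sum_iD_i\gamma_*^{L-i}$. The hypothesis gives
$$\prod_i(1+D_i/B)\le2,\qquad\prod_i(1-D_i/b)\ge\tfrac12 .$$

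First, we control the features. Let $Z_i$ be the features of a feasible point after layer $i$, with $Z_0=X$. Let $\bar Z_i$ be the pre-trained features. Then
$$\|Z_i-\bar Z_i\|\le(B+D_i)\|Z_{i-1}-\bar Z_{i-1}\|+\sigma_+D_i .$$
Since $B\le\gamma_*$, this gives $\|Z_i-\bar Z_i\|\le2\sigma_+\Sigma\le\sigma_-/2$. So the singular values of every $Z_i$ lie in $[\sigma_-/2,2\sigma_+]$.

Next, we bound the gradients from below. Take $F(W)=\langle G,f_W(X)\rangle$ with $G\ne0$. Backpropagation reads
$$V_L=G,\qquad V_{i-1}=\psi_{i-1}'(W_{i-1}Z_{i-2})\odot(W_i^\top V_i),\qquad\nabla_iF=V_iZ_{i-1}^\top .$$
Since $\|V_{i-1}\|\ge\alpha(b-D_i)\|V_i\|$, we obtain
$$\|\nabla_jF\|\ge\frac{\sigma_-}4\,\mu^{i-j}\|V_i\|\qquad(j\le i).\tag{13}$$

Finally, we bound the linearization error. Let $W+E$ be feasible. Let $Q_i$ and $Y_i$ be the resulting changes in the pre-activations and features of layer $i$, with $Y_0=0$. Then
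$$Q_i=(W_i+E_i)Y_{i-1}+E_iZ_{i-1},\qquad\|Y_i\|\le\|Q_i\|,\qquad\|Y_i-\psi_i'(W_iZ_{i-1})\odot Q_i\|\le\tfrac\beta2\|Q_i\|^2 .$$
It follows that $\|Q_i\|\le4\sigma_+h_i$, where $h_i=\sum_{j\le i}B^{i-j}\|E_j\|$.

We have $\langle V_1,Q_1\rangle=\langle\nabla_1F,E_1\rangle$. For $i\ge2$, the bounds $\|W_i\|_2\le2B$ and $h_{i-1}\le h_i/B$ give
$$\begin{aligned}\big|\langle V_i,Q_i\rangle-\langle V_{i-1},Q_{i-1}\rangle-\langle\nabla_iF,E_i\rangle\big|&\le\|V_i\|\big(B\beta\|Q_{i-1}\|^2+\|E_i\|\|Q_{i-1}\|\big)\\&\le4\sigma_+(1+4\beta\sigma_+)\|V_i\|h_i^2 .\end{aligned}$$
Let $\mathcal E=\sum_j\lambda_j\|E_j\|^2$. By Cauchy–Schwarz and (13),
$$\|V_i\|h_i^2\le\mathcal E\sum_{j\le i}\frac{B^{2(i-j)}\|V_i\|}{\lambda_j}\le\frac{4\mathcal E}{\sigma_-}\sum_{j\le i}D_j\gamma_*^{i-j}\le\frac{4\mathcal E\Sigma}{\sigma_-}\gamma_*^{i-L}.$$
Since $\langle V_L,Q_L\rangle=F(W+E)-F(W)$, summing over $i$ yields
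$$|F(W+E)-F(W)-\langle\nabla F(W),E\rangle|\le\frac{16\sigma_+(1+4\beta\sigma_+)\Sigma}{\sigma_-(1-1/\gamma_*)}\,\mathcal E\le\frac{\mathcal E}4 .$$
Lemma 6 applies with $\vartheta=1/2$. ∎

**Proof of part (b).** Take $d=H=k=2$ and the single input $\sigma_-e_0$. For $j\le L-2$, let $A_j=\operatorname{diag}(b,B)$. Use the activation $t\mapsto\alpha t+(1-\mu)\sigma_-$ on coordinate $0$ and the identity on coordinate $1$. These layers fix the vector $\sigma_-e_0$.

For the last two layers, let
$$A_{L-1}=A_L=\frac b{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
Both neurons of layer $L-1$ use the activation $t\mapsto\sigma_-/\sqrt2+\chi(t-b\sigma_-/\sqrt2)$, where $\chi$ is chosen below with $\chi(0)=0$. Every pre-trained feature vector then has norm $\sigma_-$.

Tuning layer $i$ shifts its pre-activation by an arbitrary point $(p,q)$ of the disk of radius $\rho=\sigma_-D_i$. Put $c_0=\mu^{L-1-i}/\sqrt2$ and $c_1=bB^{L-2-i}/\sqrt2$. The two outputs are
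$$bs_0+\tfrac b{\sqrt2}\big[\chi(c_0p+c_1q)+\chi(c_0p-c_1q)\big]\quad\text{and}\quad\tfrac b{\sqrt2}\big[\chi(c_0p+c_1q)-\chi(c_0p-c_1q)\big],$$
where $s_0=\sigma_-$. Choose
$$\chi'(t)=\frac{1+\alpha}2-\frac{1-\alpha}2\tanh\frac{2\beta(t+c_0\rho)}{1-\alpha}.$$
Then $\alpha\le\chi'\le1$, $|\chi''|\le\beta$, and $\chi''(-c_0\rho)=-\beta$.

The map $q\mapsto-q$ reflects the prediction in the horizontal axis. Since $\chi$ is strictly increasing, the prediction lies on the axis exactly when $q=0$. Among such points, the first output is smallest at $p=-\rho$.

Along the circle $p=-\sqrt{\rho^2-q^2}$, the first output changes from this value by
$$\frac b{\sqrt2}\Big(\frac{c_0\,\chi'(-c_0\rho)}\rho-\beta c_1^2\Big)q^2+o(q^2).$$
The hypothesis on $D_i$ is equivalent to $\rho>c_0/(\beta c_1^2)$, so the coefficient is negative. No leftmost point of $\mathcal R$ lies on the axis, and Lemma 7 completes the proof. ∎
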